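# A short proof of gain-scheduled synchronization of parameter varying systems via relative $H_\infty$ consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Ugrinovskii's theorem on gain-scheduled synchronization of parameter varying agents with a globally Lipschitz nonlinearity. Suppose that coupled linear matrix inequalities hold on a grid which covers the parameter range, and that the parameter obeys a rate bound. The theorem states that an interpolated protocol then synchronizes the agents with a prescribed $H_\infty$ level $\gamma$ of disagreement. Our proof evaluates each matrix inequality at one vector, takes a convex combination and integrates. It also corrects the weight on the initial errors by a factor $\gamma^{-2}$. The originally stated weight follows for $\gamma\ge1$, and an example shows that it can fail for every $\gamma<1$.

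## 1 Introduction

In $H_\infty$ consensus synchronization, a network of agents tracks a reference system from noisy partial measurements, and performance is measured by the disagreement between neighbours [7, 8]. When the dynamics depend on a measured parameter, one can design protocols at finitely many operating points and interpolate between them. The main result of Ugrinovskii [9, Theorem 2] is that a suitable interpolation retains both synchronization and the disagreement bound, provided the parameter varies slowly enough.

The proof in [9] has four stages.

1. A fixed parameter result is established, with the calculations largely referred to [7, 8].
2. Schur complements give a second family of linear matrix inequalities (LMIs), whose solutions and multipliers are interpolated.
3. The interpolated matrices are smoothed by a lemma of Stilwell and Rugh [5, Lemma 6]. The storage function then no longer matches the gains, and the mismatch is absorbed using compactness and the strictness of the LMIs.
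4. Convergence is deduced from square integrability of the errors and of their derivatives.

The progression from fixed parameters to interpolation is also followed in [2], for a related tracking problem. We are not aware of a later simplification of the proof in [9].

This paper replaces the four stages with one algebraic inequality and its integration. The inequality results from evaluating the LMI at a grid point on the current errors and disturbances. It contains no multipliers and is affine in the Lyapunov matrices, so it survives interpolation. The interpolated matrices are Lipschitz in time and serve in the storage function as they are. All conclusions then follow from one scalar differential inequality. No Schur complement, smoothing or perturbation argument is needed.

The model, the LMIs and the protocol are those of [9], and the tools are known. The completion of squares and the summation over the graph follow [7–9]. Discarding the multiplier terms is the easy direction of the S-procedure [1]. Interpolating observer gains through their Lyapunov matrices goes back to [4]; see also [6]. Nonsmooth storage functions for parameter varying systems were used by Lim and How [3]. Our contribution is the shorter route through these ideas.

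One constant in [9] needs correction. The weight on the initial errors stated there lacks a factor $\gamma^{-2}$, which does appear in the related result [8, Corollary 1]. We prove the theorem for all $\gamma>0$ with this factor. For $\gamma\ge1$ this implies the statement as printed. For each $\gamma<1$ we give a counterexample to the printed weight.

Section 2 sets up the problem and Section 3 states the results. Section 4 treats bilinear agents, Section 5 contains the counterexample, and Section 6 concludes. The proofs are in the Appendix.

**Notation.** A prime denotes transposition, $\|\cdot\|$ is the Euclidean or the spectral norm, and $\|z\|_P^2=z'Pz$. We write $\mathrm{col}[\cdot]$ for a stacked vector, $\mathrm{diag}[\cdot]$ for a block diagonal matrix, and $\lambda_{\min}$ for the least eigenvalue.

## 2 Problem formulation

Fix a directed graph without self-loops on the nodes $1,\dots,N$. Let $\mathbf V_i$ be the set of nodes that transmit to node $i$. Let $p_i$ and $q_i$ be the in-degree and the out-degree of node $i$. The reference system and the agents are

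$$\dot x=A(\rho(t))x+B_1\phi(x)+B_{20}w_0,\tag{1}$$

$$\dot x_i=A(\rho(t))x_i+B_1\phi(x_i)+u_i+B_{2i}w_i,\qquad i=1,\dots,N,\tag{2}$$

with states in $\mathbf R^n$. The parameter $\rho(t)$ is differentiable and takes values in a compact interval $\Gamma$, on which $A(\cdot)$ is continuous. For some $R=R'\ge0$,

$$\|\phi(z)-\phi(\tilde z)\|^2\le(z-\tilde z)'R(z-\tilde z)\qquad\forall z,\tilde z\in\mathbf R^n.\tag{3}$$

Agent $i$ receives $y_i=C_{2i}x+D_{2i}w_i$ and $v_{ij}=H_{ij}x_j+G_{ij}w_{ij}$, $j\in\mathbf V_i$. The matrices $E_{2i}=D_{2i}D_{2i}'$ and $F_{ij}=G_{ij}G_{ij}'$ are positive definite, and all disturbances belong to $L_2[0,\infty)$. The protocol is

$$u_i=L_i(\rho(t))(y_i-C_{2i}x_i)+\sum_{j\in\mathbf V_i}K_{ij}(\rho(t))(v_{ij}-H_{ij}x_i).\tag{4}$$

With continuous gains, the closed loop is globally Lipschitz in the state. Its solutions therefore exist on $[0,\infty)$ and are locally absolutely continuous.

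Let $e_i=x-x_i$ and $\mathbf e=\mathrm{col}[e_1,\dots,e_N]$. Define the disagreement and the disturbance power by

$$\Psi(\mathbf e)=\frac1N\sum_{i=1}^N\sum_{j\in\mathbf V_i}\|e_i-e_j\|^2,$$

$$W=\sum_{i=1}^NW_i,\qquad W_i=\|w_0\|^2+\|w_i\|^2+\sum_{j\in\mathbf V_i}\|w_{ij}\|^2 .$$

**Definition 1** ([9]). A protocol (4) with continuous gains achieves *weak robust synchronization* at level $\gamma>0$, with weight $P=P'>0$, if the following hold for all initial states.

(i) When the disturbances vanish, $\mathbf e(t)$ decays exponentially.

(ii) For all disturbances in $L_2[0,\infty)$,

$$\int_0^\infty\Psi(\mathbf e)\,dt\le\gamma^2\Big(\|\mathbf e(0)\|_P^2+\frac1N\int_0^\infty W\,dt\Big).\tag{5}$$

(iii) For all disturbances in $L_2[0,\infty)$, $\mathbf e(t)\to0$ as $t\to\infty$.

**Definition 2** ([9]). The synchronization is *strong*, with penalty $Q=Q'>0$, if in addition (5) holds with $\Psi(\mathbf e)+\frac1N\mathbf e'Q\mathbf e$ in place of $\Psi(\mathbf e)$.

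## 3 The main results

### 3.1 An inequality at the grid points

Fix $\gamma>0$, $\delta_i>0$ and $Q_i=Q_i'>0$, and let $Q=\mathrm{diag}[Q_1,\dots,Q_N]$. Choose grid points $\rho^1<\dots<\rho^M$ with $\Gamma=[\rho^1,\rho^M]$, and constants $\alpha_k>0$. Abbreviate

$$\mu_i=\frac{2\delta_i}{q_i+1},\qquad \Pi_i=D_{2i}'E_{2i}^{-1}D_{2i},\qquad J_{ij}=H_{ij}'F_{ij}^{-1}H_{ij},$$

$$\bar A_i(\rho)=A(\rho)+B_{2i}D_{2i}'E_{2i}^{-1}C_{2i}.$$

The matrix $\Pi_i$ is an orthogonal projection, and $D_{2i}\Pi_i=D_{2i}$.

The design conditions of [9] at $\rho^k$ are coupled LMIs in $X_i=X_i'>0$ and $\tau_i,\theta_i>0$, $i=1,\dots,N$. We need them only in nonstrict form:

$$\begin{bmatrix}S_i+\tau_iR+\theta_i\alpha_k^2I&T_i&X_i\\ T_i'&-\Upsilon_i&0\\ X_i&0&-\theta_iI\end{bmatrix}\le0,\tag{6}$$

where

$$\begin{aligned}
S_i&=X_i\bar A_i(\rho^k)+\bar A_i(\rho^k)'X_i+2\delta_iX_i+(p_i+q_i)I+Q_i-\gamma^2\Big(C_{2i}'E_{2i}^{-1}C_{2i}+\sum_{j\in\mathbf V_i}J_{ij}\Big),\\
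T_i&=\big[\,X_iB_{20}\quad X_iB_{2i}(I-\Pi_i)\quad X_iB_1\quad(\gamma^2J_{ij}-I)_{j\in\mathbf V_i}\,\big],\\
\Upsilon_i&=\mathrm{diag}\big[\gamma^2I,\ \gamma^2I,\ \tau_iI,\ (\mu_jX_j)_{j\in\mathbf V_i}\big].
\end{aligned}$$

The gains are

$$K_{ij}(\rho)=\gamma^2X_{i,\rho}^{-1}H_{ij}'F_{ij}^{-1},\qquad L_i(\rho)=(\gamma^2X_{i,\rho}^{-1}C_{2i}'-B_{2i}D_{2i}')E_{2i}^{-1},\tag{7}$$

with matrices $X_{i,\rho}>0$ to be specified in Section 3.2. Put $\xi_i=\phi(x)-\phi(x_i)$. Subtracting (2) from (1) and using (4) and (7), we obtain

$$X_{i,\rho}\,\dot e_i=X_{i,\rho}f_i-\gamma^2g_i,\qquad\rho=\rho(t),\tag{8}$$

where

$$\begin{aligned}
f_i&=\bar A_i(\rho)e_i+B_{20}w_0-B_{2i}(I-\Pi_i)w_i+B_1\xi_i,\\
g_i&=C_{2i}'E_{2i}^{-1}(C_{2i}e_i+D_{2i}w_i)+\sum_{j\in\mathbf V_i}H_{ij}'F_{ij}^{-1}\big(H_{ij}(e_i-e_j)+G_{ij}w_{ij}\big).
\end{aligned}$$

The formulas for $f_i$ and $g_i$ do not involve $X_{i,\rho}$. Thus the right-hand side of (8) is affine in $X_{i,\rho}$, although the gains are not.

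**Lemma 1.** *Let $(X_i,\tau_i,\theta_i)$, $i=1,\dots,N$, solve (6) at $\rho^k$, and let $\rho\in\Gamma$ satisfy $\|A(\rho)-A(\rho^k)\|\le\alpha_k$. Then, for all values of the states and the disturbances,*

$$\sum_{i=1}^N\Big(2e_i'(X_if_i-\gamma^2g_i)+e_i'(Q_i+\mu_iX_i)e_i\Big)+N\Psi(\mathbf e)\le\gamma^2W.\tag{9}$$

### 3.2 Synchronization under interpolated protocols

For each $k$, let $X_1^k,\dots,X_N^k$ be the matrices of a solution of (6) at $\rho^k$. For $k<M$, suppose there are points $\rho^k\le\underline\rho^{k+1}<\bar\rho^k\le\rho^{k+1}$ such that

$$\begin{aligned}
\|A(\rho)-A(\rho^k)\|&\le\alpha_k&&\text{for }\rho^k\le\rho<\bar\rho^k,\\
\|A(\rho)-A(\rho^{k+1})\|&\le\alpha_{k+1}&&\text{for }\underline\rho^{k+1}<\rho\le\rho^{k+1}.
\end{aligned}\tag{10}$$

On $[\rho^k,\rho^{k+1}]$, the interpolation of [9] is

$$X_{i,\rho}=\lambda X_i^k+(1-\lambda)X_i^{k+1},\qquad\lambda=\min\Big\{1,\max\Big\{0,\frac{\bar\rho^k-\rho}{\bar\rho^k-\underline\rho^{k+1}}\Big\}\Big\}.\tag{11}$$

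The function $\rho\mapsto X_{i,\rho}$ is positive definite, continuous and piecewise affine on $\Gamma$. It has Lipschitz constant

$$\ell_i=\max_{k<M}\frac{\|X_i^{k+1}-X_i^k\|}{\bar\rho^k-\underline\rho^{k+1}}.$$

In particular, the gains (7) are continuous. For $\eta\in[0,1]$, consider the rate bound

$$\ell_i\,|\dot\rho(t)|\le\eta\,\lambda_{\min}(Q_i),\qquad t\ge0,\quad i=1,\dots,N.\tag{12}$$

With $\eta=1$ this is the rate condition of [9, Theorem 2]. With $\eta<1$ it is that of [9, Corollary 1].

**Theorem 1.** *Suppose that the LMIs (6) are solved at every grid point, that (10) holds, and that (12) holds with $\eta=1$. Then the protocol (4), (7), (11) achieves weak robust synchronization at level $\gamma$, with weight*

$$P=\frac1{\gamma^2N}\,\mathrm{diag}\big[X_{1,\rho(0)},\dots,X_{N,\rho(0)}\big].\tag{13}$$

*If $\gamma\ge1$, the same is true with the weight $\frac1N\mathrm{diag}[X_{i,\rho(0)}]$ stated in [9].*

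**Corollary 1.** *If, in addition, (12) holds with some $\eta\in[0,1)$, then the synchronization is strong, with penalty $(1-\eta)Q$ and the same weight.*

**Remark 1.** In [9], the LMIs are strict and the graph is weakly connected. It is also assumed there that $\rho(0)$ is not one of the corner points $\underline\rho^{k+1},\bar\rho^k$, and that $\rho(t)$ visits these points only on a set of times of measure zero. The present proof uses none of these assumptions.

## 4 Application to single-input bilinear systems

Let $A(\rho)=A_0+\rho\Delta$, $\phi\equiv0$, $B_1=0$ and $R=0$. Take $\underline\rho^{k+1}=\rho^k$ and $\bar\rho^k=\rho^{k+1}$, so that (11) is ordinary linear interpolation. If $\alpha_k=\alpha$ for all $k$ and $(\rho^{k+1}-\rho^k)\|\Delta\|\le\alpha$ for $k<M$, then (10) holds. Hence Theorem 1 and Corollary 1 apply whenever (6) and the corresponding rate bound (12) are satisfied. This gives [9, Theorem 3], with the weight (13).

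## 5 Example: The weight on the initial errors

Fix $\gamma>0$. We show that the factor $\gamma^{-2}$ in (13) cannot be replaced by a smaller constant $s$, even under the additional assumptions listed in Remark 1.

Take two scalar agents which transmit to each other, and let $\epsilon>0$. Set

$$A(\rho)\equiv-\tfrac12-3\epsilon,\qquad H_{ij}=\gamma^{-1},\qquad D_{2i}=G_{ij}=1,$$

and let $B_1,B_{20},B_{2i},C_{2i},\phi,R$ be zero. Choose $\delta_i=Q_i=\alpha_k=\epsilon$. At every grid point, put $X_i=\tau_i=1$ and $\theta_i=1/\epsilon$. Then $T_i=0$ and $S_i=-3\epsilon$, so (6) holds strictly because

$$\begin{bmatrix}-2\epsilon&1\\1&-1/\epsilon\end{bmatrix}<0.$$

Let $\rho(t)$ be a constant other than a corner point. Conditions (10) and (12) hold trivially.

The gains are $L_i=0$ and $K_{ij}=\gamma$. Hence, for $\{i,j\}=\{1,2\}$,

$$\dot e_i=-(\tfrac12+3\epsilon)e_i-(e_i-e_j)-\gamma w_{ij}.$$

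With $\kappa=\frac32+3\epsilon$, these equations are satisfied by

$$e_1=-e_2=\exp(-\kappa t),\qquad w_{21}=-w_{12}=\gamma^{-1}\exp(-\kappa t).$$

Let the other disturbances vanish. Then

$$\int_0^\infty\Psi\,dt=\frac2\kappa,\qquad \frac1N\int_0^\infty W\,dt=\frac1{2\kappa\gamma^2}.$$

For $P=\frac sN\mathrm{diag}[X_{i,\rho(0)}]$ we have $\|\mathbf e(0)\|_P^2=s$, and (5) requires

$$\gamma^2s\ge\frac3{2\kappa}=\frac1{1+2\epsilon}.$$

If $s<\gamma^{-2}$, this fails for small $\epsilon$. Together with Theorem 1, this shows that the choice $s=1$ in [9] is valid for all admissible data exactly when $\gamma\ge1$.

## 6 Conclusion

Under the grid conditions (6) and (10), the inequality (9) passes to the interpolated protocol by convexity. The rate bound (12) then turns it into a dissipation inequality, which gives exponential stability, the disagreement bound and asymptotic synchronization. The factor $\gamma^{-2}$ in the resulting weight on the initial errors cannot be reduced in general.

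## 7 Appendix

### 7.1 Proof of Lemma 1

Fix $i$. The index $j$ runs over $\mathbf V_i$. Put

$$a=\mathrm{col}\big[D_{2i}'E_{2i}^{-1}C_{2i}e_i,\ (G_{ij}'F_{ij}^{-1}H_{ij}e_i)_j\big],\qquad b=\mathrm{col}\big[\Pi_iw_i,\ (w_{ij})_j\big].$$

Then

$$\|a\|^2=e_i'\Big(C_{2i}'E_{2i}^{-1}C_{2i}+\sum_jJ_{ij}\Big)e_i,\qquad e_i'g_i=\|a\|^2+a'b-\sum_je_i'J_{ij}e_j.$$

Also $W_i=\|w_0\|^2+\|(I-\Pi_i)w_i\|^2+\|b\|^2$, since $\Pi_i$ is an orthogonal projection. Therefore

$$\|a\|^2-2\sum_je_i'J_{ij}e_j+\|w_0\|^2+\|(I-\Pi_i)w_i\|^2=2e_i'g_i+W_i-\|a+b\|^2.\tag{14}$$

Let $\zeta_i=(A(\rho)-A(\rho^k))e_i$, and evaluate the quadratic form of (6) at the vector

$$\mathrm{col}\big[e_i,\ w_0,\ -(I-\Pi_i)w_i,\ \xi_i,\ (e_j)_j,\ \zeta_i\big].$$

Since $\bar A_i(\rho^k)e_i+\zeta_i=\bar A_i(\rho)e_i$ and $(I-\Pi_i)^2=I-\Pi_i$, the result is

$$\begin{aligned}
0\ \ge\ &2e_i'X_if_i+e_i'Q_ie_i+c_i\\
&-\gamma^2\Big(\|a\|^2-2\sum_je_i'J_{ij}e_j+\|w_0\|^2+\|(I-\Pi_i)w_i\|^2\Big)\\
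&+\tau_i\big(e_i'Re_i-\|\xi_i\|^2\big)+\theta_i\big(\alpha_k^2\|e_i\|^2-\|\zeta_i\|^2\big),
\end{aligned}\tag{15}$$

where

$$c_i=(p_i+q_i)\|e_i\|^2+2\delta_ie_i'X_ie_i-\sum_j\big(2e_i'e_j+\mu_je_j'X_je_j\big).$$

The last line of (15) is nonnegative, by (3) and the assumption on $\rho$. Applying (14) to the middle line gives

$$2e_i'(X_if_i-\gamma^2g_i)+e_i'Q_ie_i+c_i\le\gamma^2W_i.$$

Now sum over $i$. Node $i$ is the head of $p_i$ edges and the tail of $q_i$ edges, and $2\delta_i-q_i\mu_i=\mu_i$. Hence

$$\sum_ic_i=N\Psi(\mathbf e)+\sum_i\mu_ie_i'X_ie_i,$$

and (9) follows. $\Box$

### 7.2 Proof of Theorem 1 and Corollary 1

Let (12) hold with $\eta\in[0,1]$. Along a solution, put

$$X_i(t)=X_{i,\rho(t)},\qquad V(t)=\sum_ie_i(t)'X_i(t)e_i(t),\qquad\omega=\min_i\mu_i>0.$$

Fix $t$. By (10), Lemma 1 applies with $\rho=\rho(t)$ to each grid point that has positive weight in (11). The inequality (9) is affine in $(X_1,\dots,X_N)$, and the weights do not depend on $i$. So (9) holds with $X_i=X_i(t)$. By (8), the first term in its sum is then $2e_i'X_i(t)\dot e_i$ for almost every $t$.

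By (12) and the mean value theorem, $X_i(\cdot)$ is Lipschitz with constant $\eta\lambda_{\min}(Q_i)$. Thus $V$ is locally absolutely continuous. Moreover, $\dot X_i$ exists and satisfies $\dot X_i\le\eta Q_i$ almost everywhere. Since $\dot V=\sum_i(2e_i'X_i\dot e_i+e_i'\dot X_ie_i)$, inequality (9) yields

$$\dot V+\omega V+(1-\eta)\mathbf e'Q\mathbf e+N\Psi(\mathbf e)\le\gamma^2W\qquad\text{almost everywhere.}\tag{16}$$

Integrate (16) over $[0,T]$, use $V\ge0$, and let $T\to\infty$:

$$\int_0^\infty\Big(\Psi(\mathbf e)+\frac{1-\eta}N\mathbf e'Q\mathbf e\Big)dt\le\frac{V(0)}N+\frac{\gamma^2}N\int_0^\infty W\,dt.$$

For the weight (13), $V(0)/N=\gamma^2\|\mathbf e(0)\|_P^2$. This proves (ii), and its strong form when $\eta<1$. If $\gamma\ge1$, then $\gamma^2P\ge P$, so the weight $\gamma^2P$ of [9] is admissible too.

Finally, (16) implies $\dot V+\omega V\le\gamma^2W$. With $m=\min_{i,k}\lambda_{\min}(X_i^k)>0$, it follows that

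$$m\|\mathbf e(t)\|^2\le V(t)\le\exp(-\omega t)V(0)+\gamma^2\int_0^t\exp(-\omega(t-r))W(r)\,dr.$$

For $W=0$ this gives (i). In general $W$ is integrable, so the last integral tends to zero by dominated convergence. This gives (iii). $\Box$
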